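# Faster Stackelberg Vertex Cover on trees and bipartite graphs of bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In Stackelberg Vertex Cover, a leader prices some vertices of a graph whose other vertices have fixed weights. A follower then buys a cheapest vertex cover, and the leader wants to earn as much as possible. For integer weights below $W$, Scheder and Tantow solved the problem in time $O(nW^3)$ on trees and $O(nk2^kW^{2k+1})$ on bipartite graphs with a given tree decomposition of width $k$.

Under the same assumptions, we give deterministic algorithms with running times (1) $nW^{3/2+o(1)}$ and (2) $n(W+1)^{k+2}\operatorname{poly}(k,\log W)$. For every fixed $W\ge2$, the base $W+1$ is optimal unless the primal pathwidth SETH fails. For unit weights, the dependence on $k$ thus drops from $8^k$ to a conditionally optimal $3^k$.

Both algorithms rest on a formula that expresses the revenue as a flow relative to one fixed reference cover. We also give reductions from Subset Sum and from testing a monotone max-plus convolution, which limit further improvements for fixed $k$ and for trees with weights in unary.

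## 1 Introduction

Stackelberg pricing models a seller who competes against fixed prices. The seller, or *leader*, announces prices for her items. A customer, the *follower*, responds with a cheapest solution to a combinatorial problem and pays her for those of her items that he uses.

Labbé, Marcotte and Savard [11] studied this model for road tolls. Cardinal, Demaine, Fiorini, Joret, Newman and Weimann [3] solved the spanning tree version on graphs of bounded treewidth. Grüne, Henke, Rotenberg and Wulf [7] showed that many NP-complete follower problems lead to $\Sigma_2^P$-complete pricing problems. We consider a follower problem in P, bipartite vertex cover, and ask how fast the leader's problem can be solved exactly.

### 1.1 Problem description

The input is a bipartite graph $G=(V,E)$ on $n$ vertices, a partition of $V$ into *priceable* vertices $P$ and *fixed-price* vertices $F$, and weights $w:F\to\{0,\dots,W-1\}$, where $W\ge2$. The leader chooses prices $p:P\to[0,\infty]$. The follower chooses a cheapest vertex cover $X$, breaking ties in her favor, and she earns $p(X\cap P)$. We write $\mathrm{opt}$ for her largest possible revenue. We assume that $P$ is independent, as the revenue is unbounded otherwise, and we discard isolated vertices.

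The problem is due to Briest, Hoefer and Krysta [2], who solved it with flows when $P$ lies on one side of the bipartition. Jungnitsch, Peis and Schröder [9] proved NP-hardness on bipartite graphs. Eickhoff, Kauther and Peis [6] solved paths in linear time and, in unpublished work reported in [16], proved weak NP-hardness on trees.

The closest work is that of Scheder and Tantow [16]. They split instances along separators and obtain time $O(nW^3)$ on trees and $O(nk2^kW^{2k+1})$ at width $k$. We know of no faster pseudopolynomial algorithms in the literature.

### 1.2 Results and ideas

Consider the path $\pi_1,a,b,\pi_2$ with priceable ends, $w(a)=3$ and $w(b)=2$. Take the cover $X=\{\pi_1,b\}$. Regard the weights as vertex capacities, with unlimited capacity on $P$. The edges with exactly one endpoint in $X$ can then carry $5$ units of flow. Subtracting the fixed weight $2$ of $X$ leaves $3$, the optimal revenue. We show that the maximum of this difference over all covers always equals $\mathrm{opt}$. There is no need to require that the follower would accept the cover.

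Consequently, neighboring entries of our dynamic programming tables differ by at most $2$, and such tables can be joined by fast convolution. Let $N=n+\sum_{v\in F}w(v)$.

**Theorem 1.** *On trees with integer weights in $\{0,\dots,W-1\}$, optimal prices can be computed deterministically in time $\min\{nW^{3/2+o(1)},\,N^{3/2+o(1)}\}$.*

**A reference cover.** A separator vertex seems to need $2W$ states: it is inside or outside $X$, and it has $W$ possible loads. We compare $X$ with a cheapest cover $Z\subseteq F$ and show that the flow can be fixed in advance wherever $X$ and $Z$ disagree. This leaves $W$ states for agreement and a single state for disagreement.

**Theorem 2.** *On bipartite graphs with integer weights in $\{0,\dots,W-1\}$, given a tree decomposition of width $k$ with $O(n)$ bags, optimal prices can be computed deterministically in time $n(W+1)^{k+2}\operatorname{poly}(k,\log W)$.*

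**Lower bounds.** The primal pathwidth SETH (pw-SETH) of Lampis [12] says that for no $\varepsilon>0$ can 3-SAT be solved in time $(2-\varepsilon)^{\mathrm{pw}}$ times a polynomial, given a path decomposition of width $\mathrm{pw}$ of the primal graph. Recent preprints claim to refute ETH and bounded-width SETH (see [10]). To our knowledge pw-SETH remains open. We state all lower bounds as reductions, which hold regardless of these hypotheses.

**Theorem 3.** *Fix $W\ge2$ and $\lambda'>\lambda>0$. Suppose $\mathrm{opt}$ can be computed in time $(W+1)^{\lambda k}n^{O(1)}$ on bipartite graphs with weights in $\{1,W-1\}$ and a given path decomposition of width $k$. Then 3-SAT with a given primal path decomposition can be solved in time $2^{\lambda'\mathrm{pw}}$ times a polynomial. In particular, pw-SETH excludes time $(W+1-\varepsilon)^kn^{O(1)}$ for all $\varepsilon>0$.*

**Theorem 4.** *Fix $k\ge1$ and $0<\varepsilon<1$. Suppose $\mathrm{opt}$ can be computed in time $W^{k-\varepsilon}n^{O(1)}$ on bipartite graphs of treewidth at most $k$. Then Subset Sum with $m$ items and target $T$ can be solved in time $T^{1-\varepsilon/k}\operatorname{poly}(m,\log T)$.*

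Whether Subset Sum has such an algorithm is open [4].

The *monotone convolution test* receives nondecreasing sequences $a,b:\{0,\dots,m\}\to\{0,\dots,m\}$ and $c:\{0,\dots,2m\}\to\{0,\dots,2m\}$. It asks whether $a_i+b_j\le c_{i+j}$ for all $i,j$. The best bound we know for it is $m^{3/2+o(1)}$ [5, 8].

**Theorem 5.** *The monotone convolution test reduces in time $O(m\log m)$ to computing $\mathrm{opt}$ on one tree with $N=O(m\log m)$. Hence an exponent of $N$ below $3/2$ in Theorem 1 would give an exponent below $3/2$ for the test.*

## 2 Definitions and Tools

Arithmetic on $O(\log(nW))$-bit numbers counts as one step. For $S\subseteq V$, let $w(S)=\sum_{v\in S\cap F}w(v)$, and let $\delta(S)$ be the set of edges with exactly one endpoint in $S$.

A *flow on* $E'\subseteq E$ is a function $y:E\to\mathbb N$ that vanishes outside $E'$ and whose *loads* $y(v)=\sum_{e\ni v}y(e)$ satisfy $y(v)\le w(v)$ for $v\in F$. Its *size* is $|y|=\sum_e y(e)$. Let $\nu(E')$ be the largest size of a flow on $E'$.

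We use the Kőnig–Egerváry theorem in the following form [17, Chapter 21]. In a bipartite graph with vertex costs in $[0,\infty]$ and a cover of finite cost, the minimum cost of a cover equals the maximum size of a nonnegative real edge function whose loads are at most the costs. If all finite costs are integers, an integral function attains the maximum. By complementary slackness, an optimal function is supported on $\delta(X)$ and saturates $X$, for every cheapest cover $X$. In particular,
$$\nu(E')=\min\{w(C): C\subseteq F\text{ covers }E'\}.$$

### 2.1 The value of a cover

For a vertex cover $X$, define
$$\operatorname{val}(X)=\nu(\delta(X))-w(X).$$
A flow on $\delta(X)$ is *tight* if $y(v)=w(v)$ for all $v\in X\cap F$. Reading prices off a tight flow goes back to [2], and restricting to $\delta(X)$ is from [16]. The exchange argument below lets us drop the requirement that a tight flow exist.

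**Lemma 6.** *We have $\mathrm{opt}=\max_X\operatorname{val}(X)$, where $X$ ranges over all vertex covers. If $X$ attains the maximum, then some maximum flow on $\delta(X)$ is tight. For any such flow $y$, the prices $p(u)=y(u)$ on $P\cap X$ and $p(u)=\infty$ on $P\setminus X$ are optimal.*

*Proof.* Suppose the follower answers prices $p$ with $X$. An optimal dual solution is supported on $\delta(X)$, respects the capacities on $F$, and has size $w(X)+p(X\cap P)$. So the revenue is at most $\operatorname{val}(X)$.

Now let $X$ maximize $\operatorname{val}$ and put $Q=X\cap P$. Among the covers $Y$ with $Y\cap P=Q$, choose one minimizing $w(Y)$. Let $C\subseteq F$ cover $\delta(Y)$ with $w(C)=\nu(\delta(Y))$. We exchange $C$ and $Y$ on the symmetric difference $D=X\triangle Y\subseteq F$:
$$C'=(C\setminus D)\cup(Y\cap D),\qquad Y'=(Y\setminus D)\cup(C\cap D).$$

The set $C'\subseteq F$ covers $\delta(X)$. Indeed, let $uv$ be an edge with $u\in X$ and $v\notin X$. If $v\in Y$, then $v\in Y\cap D$. Otherwise $u\in Y$, so $uv\in\delta(Y)$ and $u,v\notin D$. Then $C\setminus D$ covers $uv$.

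The set $Y'$ is a vertex cover with $Y'\cap P=Q$. Indeed, an edge that misses $Y\setminus D=X\cap Y$ joins $X\setminus Y$ to $Y\setminus X$. It therefore lies in $\delta(Y)$ and is covered by $C\cap D$.

Since $w(C')+w(Y')=w(C)+w(Y)$ and $w(Y')\ge w(Y)$, we get
$$\nu(\delta(X))\le w(C')\le w(C)=\nu(\delta(Y)).$$
Together with $\operatorname{val}(X)\ge\operatorname{val}(Y)$, this forces $w(X)=w(Y)$.

Thus $X$ is a cheapest cover when $Q$ costs $0$ and $P\setminus Q$ costs $\infty$, and duality gives a tight flow on $\delta(X)$. Augmenting paths never decrease a load, so there is also a tight maximum flow. Any such flow $y$ is dual feasible for the stated prices and has size $w(X)+p(Q)$. It certifies that $X$ is cheapest, and $p(Q)=\operatorname{val}(X)$. ∎

### 2.2 The reference cover

Fix a vertex cover $Z\subseteq F$ of minimum weight among the covers contained in $F$. For $D\subseteq V$, let $E_D$ be the set of edges of $\delta(Z)$ with no endpoint in $D$.

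**Lemma 7 (Reference Cover Lemma).** *If $X$ is a vertex cover and $D=X\triangle Z$, then*
$$\operatorname{val}(X)=\nu(E_D)+2w(D\cap Z)-w(D\setminus Z)-w(Z).$$

*Proof.* Let $A=Z\setminus X=D\cap Z$. As $w(X)=w(Z)-w(A)+w(D\setminus Z)$, it suffices to prove
$$\nu(\delta(X))=w(A)+\nu(E_D).$$

Consider an edge $uv$ with $u\in X$ and $v\notin X$. If $v\notin A$, then $v\notin Z$, so $u\in Z$ and $uv\in E_D$. The edges at $A$ carry at most $w(A)$ in total. This proves "$\le$".

For "$\ge$", take a maximum flow $y^*$ on $E$. It is supported on $\delta(Z)$ and saturates $Z$. If $v\in A$ and $y^*(uv)>0$, then $u\notin Z$, and $u\in X$ because $v\notin X$. So $uv$ lies in $\delta(X)$ and has both endpoints in $D$. The restriction of $y^*$ to these edges has size $w(A)$. It loads only vertices of $D$, so it can be added to any flow on $E_D\subseteq\delta(X)$. ∎

### 2.3 Flows with deletions

One auxiliary problem captures everything we need to compute.

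**Problem 8.** We are given $G,P,F,w$, gains $g:E\to\{0,1,2\}$ and integer rewards $\rho:V\to[-2W,2W]$. For each edge $e$ we are also given a family of *permitted* subsets of $e$. Find a set $D\subseteq V$ of *deleted* vertices with $D\cap e$ permitted for every $e$, and a flow $y$ on the edges of $G-D$, maximizing $\rho(D)+\sum_e g(e)y(e)$.

**Lemma 9.** *Optimal prices can be found by solving three instances of Problem 8 on $(G,w)$, with linear additional work.*

*Proof.*

1. Set $g=0$, $\rho=-w$ on $F$ and $\rho=0$ on $P$. Permit the nonempty subsets of $e\cap F$. An optimal $D$ is a reference cover $Z$.
2. Let $g$ be the indicator of $\delta(Z)$. Set $\rho=2w$ on $Z$, $\rho=-w$ on $F\setminus Z$ and $\rho=0$ on $P$. Permit $D\cap e$ exactly when $D\triangle Z$ meets $e$. By Lemma 7, an optimal $D$ gives a cover $X=D\triangle Z$ maximizing $\operatorname{val}$.
3. Permit only the empty set. An edge of $\delta(X)$ has gain $2$ if its endpoint in $X$ is fixed-price and gain $1$ otherwise. All other edges have gain $0$, and we discard their flow. The objective is then $|y|+\sum_{v\in X\cap F}y(v)\le\nu(\delta(X))+w(X)$. Equality holds exactly for tight maximum flows. By Lemma 6 these exist and give optimal prices. ∎

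### 2.4 Joining tables

A *piece* is a subgraph $H$ with a *boundary* $B\subseteq V(H)$ such that $H$ contains all edges of $G$ at vertices of $V(H)\setminus B$. For $S\subseteq B$ and $x\in\{0,\dots,W-1\}^{(B\setminus S)\cap F}$, let $\mathrm{Tab}_H(S,x)$ be the optimum of Problem 8 on $H$ with three changes:

- we require $D\cap B=S$;
- each $v\in(B\setminus S)\cap F$ has capacity $x_v$;
- rewards on $B$ are not counted.

Infeasible entries are $-\infty$. Adding an isolated boundary vertex only duplicates entries. For functions of nonnegative integer vectors, write $(f_1\oplus f_2)(x)=\max_{a+b=x}\bigl(f_1(a)+f_2(b)\bigr)$.

**Lemma 10.**

1. *For fixed $S$, either $\mathrm{Tab}_H(S,\cdot)$ is identically $-\infty$, or it is finite and increases by $0$, $1$ or $2$ whenever one coordinate increases by $1$.*
2. **Join.** *If $H_1,H_2$ are edge-disjoint pieces with the same boundary and no other common vertex, then $\mathrm{Tab}_{H_1\cup H_2}(S,\cdot)=\mathrm{Tab}_{H_1}(S,\cdot)\oplus\mathrm{Tab}_{H_2}(S,\cdot)$.*
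3. **Forget.** *If $H$ contains all edges at $v\in B$, then its table for the boundary $B\setminus\{v\}$ is*
$$\max\{\rho(v)+\mathrm{Tab}_H(S\cup\{v\},x),\ \mathrm{Tab}_H(S,(x,w(v)))\},$$
*where the last coordinate is omitted if $v\in P$.*

*Proof.* The zero flow is always allowed, so feasibility does not depend on $x$. More capacity never hurts. If $x_v$ drops by one, removing at most one unit from one edge at $v$ restores feasibility and loses at most $2$. This proves (1).

For (2), a solution on the union restricts to solutions on both pieces, with $a$ the boundary loads in $H_1$ and $b=x-a$. Conversely, two solutions with the same $S$ can be united. Statement (3) distinguishes whether $v$ is deleted. ∎

## 3 Stackelberg-VC on trees

We use the following theorem of Jin, Park, Saha and Xu, which derandomizes an algorithm of Chi, Duan, Xie and Zhang [5].

**Theorem 11 ([8, Theorem 1.3]).** *The min-plus convolution of two nondecreasing sequences of length $m$ with entries in $\{1,\dots,m\}$ can be computed deterministically in time $m^{3/2+o(1)}$.*

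The same bound holds for the first $m$ values of $f_1\oplus f_2$ if both functions have steps in $\{0,1,2\}$. To see this, subtract their values at $0$, pad to length $2m+1$ by repeating the last entry, reverse both sequences, and replace each entry $z$ by $2m+1-z$.

*Proof of Theorem 1.* By Lemma 9 it suffices to solve Problem 8. Root the tree. The subtree at $v$ is a piece with boundary $\{v\}$. Its table consists of a number $d_v$ for the case that $v$ is deleted and a function $a_v$ for the case that $v$ is kept. We need $a_v$ on $\{0,\dots,w(v)\}$ if $v\in F$. If $v\in P$, it is a single number.

**Adding the parent edge.** Let $u$ be the parent of $v$, and consider the subtree at $v$ together with the edge $uv$, with boundary $\{u\}$. The entry for deleted $u$ is a maximum of at most two known numbers. If $u$ is kept with capacity $x$ and $v\in F$, the entry is
$$b_v(x)=\max\Bigl\{\rho(v)+d_v,\ \max_{0\le t\le\min(x,w(v))}\bigl(g(uv)t+a_v(w(v)-t)\bigr)\Bigr\}.$$
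Here we omit any option that is not permitted on $uv$, and we read $x=\infty$ if $u\in P$. Prefix maxima give $b_v$ in time $O(1+w(v))$. Say that a function has *length* $\ell$ if it is constant from $\ell$ on. Then $b_v$ has length $w(v)$.

If $v\in P$, the inner maximum is replaced by $a_v+g(uv)x$. In this case $b_v$ is a maximum of at most two affine functions, and we store their coefficients.

**Joining the children.** The number $d_u$ is a sum over the children of $u$, and so is $a_u$ if $u\in P$. If $u\in F$, then $a_u$ is the convolution of the functions $b_v$. If one of them is $-\infty$, so is $a_u$, and otherwise we proceed as follows.

The functions of the priceable children are convex. Their sum is therefore maximized by giving all available capacity to one child, and their convolution is
$$\sum_v b_v(0)+\max_v\bigl(b_v(x)-b_v(0)\bigr).$$
Only three slopes occur, so we can tabulate this for $x\le w(u)$ in time $O(\deg(u)+w(u))$. We treat the result as one function of length $w(u)$.

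Now convolve this function and those of the fixed-price children along a balanced binary tree. Two functions of lengths $\ell_1,\ell_2$ give one of length $\ell_1+\ell_2$, of which we need $m=1+\min(w(u),\ell_1+\ell_2)$ values. By Lemma 10(1) and Theorem 11, this costs $m^{3/2+o(1)}$.

**Running time.** There are at most $n$ convolutions, each with $m\le W$, which gives the first bound. On each of the $O(\log n)$ levels of the binary trees, the values of $m$, summed over all $u$, total $O(N)$. This gives the second bound. The remaining work takes time $O(N)$. To recover a solution we trace back one entry per convolution, which takes time $O(m)$ for each. ∎

## 4 Bipartite graphs of bounded treewidth

Padding every coordinate of a $d$-dimensional convolution would cost a factor $2^d$ and spoil the base. Van Rooij [15] avoids this by tracking coordinate sums; see also Marx, Sankar and Schepper [14]. We use a variant that counts carries modulo $d$, which we recall from competitive programming, where it is attributed to Baitian Li. Storing small values in exponents is also standard [1].

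**Lemma 12.** *For $f_1,f_2:\{0,\dots,W-1\}^d\to\{0,\dots,R\}$ with $d,R\ge1$, the values of $f_1\oplus f_2$ on $\{0,\dots,W-1\}^d$ can be computed in time $RW^d\operatorname{poly}(d,\log W,\log R)$.*

*Proof.* Define the integers
$$\langle x\rangle=\sum_i x_iW^{i-1},\qquad \chi(x)=\frac{\langle x\rangle-\sum_i x_i}{W-1}.$$
If $\langle a\rangle+\langle b\rangle=\langle x\rangle$, then $\chi(x)-\chi(a)-\chi(b)$ is the number of carries in this base-$W$ addition. It lies in $\{0,\dots,d-1\}$. Hence $a+b=x$ holds exactly when $\langle a\rangle+\langle b\rangle=\langle x\rangle$ and $\chi(a)+\chi(b)\equiv\chi(x)\pmod d$.

Multiply the two polynomials
$$\sum_a s^{\langle a\rangle}\,t^{\chi(a)\bmod d}\,z^{f_i(a)}\qquad(i=1,2)$$
over the integers. Then $(f_1\oplus f_2)(x)$ is the largest $z$-degree of a term whose $s$-degree is $\langle x\rangle$ and whose $t$-degree is congruent to $\chi(x)$ modulo $d$. The product has $O(dRW^d)$ possible monomials, with coefficients at most $W^d$. Kronecker substitution and fast integer multiplication give the bound. ∎

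*Proof of Theorem 2.* Again we solve Problem 8. Root the decomposition, assign each edge to one bag containing it, and process the bags from the leaves upward. At a bag $B$, take the pieces received from its children and one piece for each assigned edge. Extend their boundaries to $B$ and join them. Then forget the vertices that are absent from the parent bag, or all vertices if $B$ is the root.

A table has at most
$$\sum_{S\subseteq B}W^{|B\setminus S|}\le(W+1)^{k+1}$$
entries. The entry for a single edge $e$ is $-\infty$ if $S\cap e$ is not permitted. Otherwise it is $0$ if $S$ meets $e$, and $g(e)\min_{v\in e\cap F}x_v$ if it does not.

We perform a join separately for each $S$. By Lemma 10(1), a finite function $\mathrm{Tab}(S,\cdot)-\mathrm{Tab}(S,0)$ takes values between $0$ and $R=2(k+1)W$. So Lemma 12 applies, unless there is no coordinate and the join is one addition. Summed over $S$, a join takes time $W(W+1)^{k+1}\operatorname{poly}(k,\log W)$.

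Since $|E|\le kn$, there are $O(kn)$ operations. Tracing back one entry through a join means scanning at most $W^{k+1}$ splits, so we obtain an optimal solution within the same bound. ∎

## 5 Lower bounds

### 5.1 Supply systems

A *supply system* has a set of *hubs*. Each hub is either a *switch*, with unlimited capacity, or a *store*, with a capacity in $\mathbb N$. The system also has *bonuses* and *clients*, each given by a pair $(s,\Gamma)$ of a size $s\in\mathbb N$ and a set $\Gamma$ of hubs.

A solution closes some hubs and leaves the others open. A bonus pays $s$ if all of $\Gamma$ is closed. A client may receive up to $s$ units in total from the open hubs of $\Gamma$, and every delivered unit pays $1$. No store may deliver more than its capacity. The *value* of the system is the largest total payment.

We turn a system into a Stackelberg instance as follows.

- Switches are priceable. Stores are fixed-price, with their capacity as weight.
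- A bonus $(s,\Gamma)$ becomes a *center* of weight $s$, adjacent to $\Gamma$ and to a new priceable leaf.
- A client $(s,\Gamma)$ becomes a center of weight $s$, adjacent to $\Gamma$ and to two new *helpers* of weight $s$. Each helper has its own priceable leaf.
- Each store $v$ receives the gadget of one extra bonus $(w(v),\{v\})$.

This is the incidence graph of the system with pendant paths attached. It is bipartite, and $P$ is independent.

**Lemma 13.** *In this instance, $\mathrm{opt}$ equals the value of the system plus the total size of its clients.*

*Proof.* We use Lemma 6. Given a cover $X$ and a flow $y$ on $\delta(X)$, close the hubs in $X$. The *contribution* of a gadget is the flow on its edges minus the weight of its non-hub vertices in $X$. Thus $|y|-w(X)$ is the sum of the contributions minus the weight of the closed stores.

A bonus contributes at most $0$ if its center is in $X$. Otherwise all of $\Gamma$ is closed, and it contributes at most $s$. In particular, the extra bonuses contribute at most the weight of the closed stores.

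If the center of a client is in $X$, the flow $t$ on its hub edges comes from open hubs, and we regard it as a delivery. The contribution is at most $t+2s-s$. If the center is not in $X$, both helpers are, and the contribution is at most $3s-2s$. This proves "$\le$".

Conversely, take a solution of the system. Let $X$ consist of the closed hubs, the center and leaves of each client, the leaf of each paid bonus, and the center of each unpaid bonus. Put flow $s$ on each leaf edge of a gadget of size $s$, and put the deliveries on the hub edges. Then $X$ is a cover, the flow is on $\delta(X)$, and the bounds above are attained. ∎

**Lemma 14.** *Any integer function of the states of a fixed number of switches can be added to the payment, up to a known additive constant, using bonuses and clients of size $1$ on these switches.*

*Proof.* Write the function as a multilinear polynomial with integer coefficients in the indicators of being closed. A bonus $(1,\Gamma)$ pays the monomial of $\Gamma$, and a client $(1,\Gamma)$ pays one minus that monomial. Use as many copies as each coefficient requires. They do not compete with other clients, because switches have unlimited capacity. ∎

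### 5.2 The base of the exponent

Let $M=W-1$. A *wire* is a store $v$ of capacity $M$ with a left and a right *port*. Each port has

- $M$ *demand switches* $z$, each with a client $(1,\{z,v\})$, and
- one *flag switch* $f$, with $M$ bonuses $(1,\{f,v\})$.

Using Lemma 14, we add $1$ for every closed demand switch and subtract $M$ if the left flag is closed.

Let $x,x'$ count the closed demand switches on the left and right, and let $\varphi,\varphi'\in\{0,1\}$ indicate closed flags. The left port *shows* $q\in\{0,\dots,M\}$ if $(x,\varphi)=(q,0)$. The right port shows $q'\in\{0,\dots,M\}$ if $(x',\varphi')=(M-q',0)$. Either port shows $-1$ if its pair is $(0,1)$. There are $W+1$ symbols in all.

**Lemma 15.** *After subtracting a known constant, the best payment of a wire is at most $M$ for every state of its switches. If the ports show $q$ and $q'$, it equals $M$ exactly when $q'\le q$.*

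*Proof.* A client with an open switch can be served by that switch. These clients and the additions for closed demand switches pay $2M$ together. Taking the better of opening and closing $v$, the remaining payment is
$$\max\{\min(M,x+x'),\ M(\varphi+\varphi')\}-M\varphi\ \le\ M.$$
For $q,q'\ge0$ this is $\min(M,M+q-q')$. For $q'=-1$ it is $M$. For $q=-1<q'$ it is $0$. ∎

The reduction follows the grouping scheme of Lokshtanov, Marx and Saurabh [13], in the pathwidth setting of [12].

*Proof of Theorem 3.* The vectors in $\{-1,\dots,M\}^r$ have $rW+1$ possible sums. So for
$$\ell=\left\lfloor\log_2\frac{(W+1)^r}{rW+1}\right\rfloor$$
there is an injective code from $\{0,1\}^\ell$ to vectors with one common sum. Two codewords that are comparable coordinatewise are equal. Fix $r$ so large that $\lambda r\log_2(W+1)\le\lambda'\ell$.

Let $B_1,\dots,B_L$ be the given decomposition of the formula. By repeating bags, assign each clause to its own bag containing its variables. Give each variable one of $\mathrm{pw}+1$ *slots*, so that variables sharing a bag have different slots. This is a coloring of an interval graph. Divide the slots into $\gamma=\lceil(\mathrm{pw}+1)/\ell\rceil$ groups of size $\ell$, padding the last one.

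For each bag $j$ and group $i$, create a *cell* $(j,i)$ of $\ell$ switches, which hold one bit per slot. Place $r$ wires between the cells $(j,i)$ and $(j+1,i)$. The *$j$-mask* of a cell is its bit string, with a zero in each slot that is not occupied by a variable of $B_j\cap B_{j+1}$. Using Lemma 14, pay $1$ for each of the following constraints that holds.

1. The left ports of these $r$ wires show the codeword of the $j$-mask of cell $(j,i)$.
2. Their right ports show the codeword of the $j$-mask of cell $(j+1,i)$.
3. The cells of bag $j$ satisfy the clause assigned to it.

Each constraint involves a constant number of switches. So the instance has polynomial size, and its weights lie in $\{1,M\}$.

Up to a known constant, the value is at most the number of constraints plus $M$ times the number of wires. A satisfying assignment attains this bound. Conversely, suppose the bound is attained. Then all constraints hold, and by Lemma 15 the two codewords on each set of $r$ wires are comparable, hence equal. Every variable therefore has the same bit in all of its bags, and these bits satisfy the formula. By Lemma 13, $\mathrm{opt}$ decides satisfiability.

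It remains to bound the pathwidth. Form a *block* from each cell, the ports facing it, and the gadgets of these ports and of their constraints. For each clause, merge its gadgets and the at most three blocks it touches. Every block has constant size, and its only outside neighbors are the stores of its incoming and outgoing wires.

Visit the blocks in order of $j$. For each group, keep in the bag the $r$ stores that follow its last visited block. While visiting a block, also include the block itself, its at most $3r$ outgoing stores, and their extra bonus gadgets. This is a path decomposition of width $k\le r\gamma+O(1)$. Hence $(W+1)^{\lambda k}=O(2^{\lambda'\mathrm{pw}})$. ∎

### 5.3 Fixed treewidth

*Proof of Theorem 4.* We use the standard device of splitting numbers into digits and guessing the carries. Discard items larger than $T$, let $b=\lceil(T+1)^{1/k}\rceil$, and let $a_{i1},\dots,a_{ik}$ be the base-$b$ digits of item $i$. Enumerate the vectors $(T_1,\dots,T_k)\in\{0,\dots,mb\}^k$ with $\sum_jT_jb^{j-1}=T$. Each $T_j$ is determined modulo $b$ by its predecessors, so there are at most $(m+1)^k$ vectors. For each, we decide whether some subset has digit sums exactly $T_1,\dots,T_k$.

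Create stores $v_j$ of capacity $2T_j$. For item $i$, create a switch $z_i$, clients $(2a_{ij},\{z_i,v_j\})$ for all $j$, and a bonus $(\sum_ja_{ij},\{z_i\})$. Closing a store never helps. Let $A_j=\sum_ia_{ij}$, and let $L_j$ be the same sum over the closed switches. The best payment is
$$\sum_j\bigl(2(A_j-L_j)+2\min(L_j,T_j)+L_j\bigr)=\sum_j\bigl(2A_j+T_j-|L_j-T_j|\bigr).$$
So by Lemma 13, $\mathrm{opt}$ tells us whether $L_j=T_j$ for all $j$ is possible.

The graph is a subdivision of $K_{k,m}$ with pendant paths, so its treewidth is at most $k$. For fixed $k$ it has $O(m)$ vertices and weights $O(mT^{1/k})$, which gives the claimed time. ∎

### 5.4 Trees with weights in unary

A *staircase* is a function $f:\mathbb N\to\mathbb N$ with $f(0)=0$ and steps in $\{0,1\}$. Convolutions of staircases are staircases. A *branch* is a supply system whose incidence graph is a tree, with one distinguished client. Its *profile* at $t$ is the increase in value when this client may also receive up to $t$ units from outside.

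**Lemma 16.** *Every staircase of length $\ell\ge2$ is the profile of a branch whose graph has $N=O(\ell\log\ell)$. The branch and its value can be computed in time $O(\ell\log\ell)$.*

*Proof.* We use one operation, with parameters $(K,s,\beta)$ where $s\le K$. Take one or more branches whose profiles are staircases with convolution $\Phi$. Connect their distinguished clients to a new store of capacity $K$. Attach to this store a bonus of size $\beta$ and a new distinguished client of size $s$. With $t\le s$ outside units, the value exceeds the sum of the old values by
$$\max\{s+\Phi(K-s+t),\ \beta+t\}.\tag{1}$$
The second term comes from closing the store. If the store is open, we may serve the new client fully, since each unit withheld from the old branches loses at most $1$. This gives the first term.

Round $\ell$ up to a power of two and use induction. A staircase $f$ of length $1$ is realized by a single client of size $f(1)$. For length $2h$, realize
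$$f_1(t)=f(\min(t,h)),\qquad f_2(t)=f(h+t)-f(h),$$
which both have length $h$. Apply the operation to the first branch with parameters $(5h,5h,2h+f(h))$ and to the second with $(4h,4h,2h)$. By (1), the new profiles are
$$\psi_1(t)=\max\{f_1(t),\ f(h)+\min(t,5h)-3h\},\qquad \psi_2(t)=\max\{f_2(t),\ \min(t,4h)-2h\}.$$

We claim that $(\psi_1\oplus\psi_2)(4h+t)=2h+f(t)$ for $0\le t\le2h$. There are four choices of terms.

- Both first terms give at most $2h$.
- Both second terms give at most $f(h)+t-h\le2h$.
- The first term of $\psi_1$ and the second of $\psi_2$ give $2h+f_1(t)$. This is at most $2h+f(t)$, with equality for $t\le h$.
- The second term of $\psi_1$ and the first of $\psi_2$ give $2h+f(t)$ for $t\ge h$. For $t<h$ they give $2h+f(h)-(h-t)\le2h+f(t)$.

This proves the claim. Now apply the operation to both branches together, with parameters $(6h,2h,0)$. Then (1) equals $4h+f(t)$, so the profile is $f$. The step adds $O(1)$ vertices of total weight $O(h)$, and (1) at $t=0$ gives the new values. The bounds follow. ∎

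*Proof of Theorem 5.* Consider the point sets
$$\Pi_1=\{(i,a_i)\}_i,\qquad \Pi_2=\{(j,b_j)\}_j,\qquad \Pi_3=\{(2m-l,\,2m-c_l)\}_l.$$
As $c$ is nondecreasing, the test fails exactly when there are points $(\xi_i,\eta_i)\in\Pi_i$ with $\sum_i\xi_i\le2m$ and $\sum_i\eta_i\ge2m+1$. Define
$$f_i(t)=\max_{(\xi,\eta)\in\Pi_i}\min(\eta,\,t-\xi).$$
Each $f_i-f_i(0)$ is a staircase of length $4m$. It can be tabulated in time $O(m)$ using prefix and suffix maxima in order of $\xi+\eta$. Moreover,
$$(f_1\oplus f_2\oplus f_3)(4m+1)=\max_{(\xi_i,\eta_i)\in\Pi_i}\min\Bigl(\sum_i\eta_i,\ 4m+1-\sum_i\xi_i\Bigr),$$
which is at least $2m+1$ exactly when the test fails.

Realize the three staircases by Lemma 16, and connect their distinguished clients to one store of capacity $4m+1$. The value of this system is the displayed number plus a known constant. Its graph is a tree with $N=O(m\log m)$, and Lemma 13 completes the proof. ∎

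## 6 Conclusion

For integer weights below $W$, we have halved the exponent of $W$ on trees and lowered the base for the treewidth of bipartite graphs from $2W^2$ to $W+1$. Under pw-SETH, this determines the best base for every fixed $W\ge2$.

Two gaps remain. For fixed $k\ge2$, our algorithm has exponent $k+2$ in $W$, while the Subset Sum barrier is at $k$. On trees, Theorem 5 concerns the unary size $N$ and does not exclude time $nW^{1+o(1)}$. Is that running time achievable?

## 7 Use of AI

This paper, including its proofs, was produced by an AI model. The proofs have not been machine-checked.
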